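# Linear smoothers for functional predictor and scalar response: a minimax threshold at smoothness one

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine the orders of smoothness for which linear smoothers, a class that contains kernel and local polynomial estimators, are nearly minimax under every design in functional regression. The predictor lies in a ball of a Hilbert space, the errors are Gaussian and the regression function belongs to a Hölder ball of order $s$. The loss is the integrated squared error, and estimators may use the design distribution. For $s\le1$, a piecewise constant smoother is minimax up to a factor of order $(\log n)^8$ under every design. For each $s>1$ we construct designs, depending on $n$, under which every linear smoother loses a power of $n$. So does the best of any polynomial number of them. One fixed design gives such a loss for infinitely many $n$. For $1<s\le2$ the failure requires very large metric entropy: a multiscale local linear estimator is minimax up to logarithms whenever the covering numbers of the design grow polynomially.

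**Keywords:** Functional data, local polynomial regression, linear smoother, minimax risk, cross-validation, concentration of measure.

**AMS Classification:** 62G08 (62C20, 62R10)

## 1 Introduction

Local polynomial smoothing owes much of its standing to an optimality property. In finite dimension, under a regular design, it attains the minimax rate on Hölder classes of every order (Stone 1982, Fan 1993). No estimator, however nonlinear in the responses, has a better rate.

Here we study the model
$$Y_i=m(X_i)+\epsilon_i,\qquad i=1,\dots,n,\tag{1}$$
where the $X_i$ take values in $H=L^2[0,1]$. Ferraty and Vieu (2006, open question 5) asked how local polynomial ideas could be carried over to this setting. Baíllo and Grané (2009) proposed a local linear fit on the first $J$ coefficients of a basis expansion, choosing $J$ and the bandwidth by cross-validation. Other local linear estimators are due to Barrientos-Marin, Ferraty and Vieu (2010), Berlinet, Elamine and Mas (2011) and Ferraty and Nagy (2022). Jirak, Kneip, Meister and Pahl (2025) treat arbitrary degrees. Minimax bounds for particular families of designs appear in Mas (2012), Chagny and Roche (2016) and Adcock, Maier and Parhi (2025).

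For fixed tuning parameters, all these local estimators are linear in the responses. We ask whether any estimator of this kind can keep the optimality property under every design. We work with a bounded predictor, Gaussian errors and integrated squared risk. The answer is yes, up to logarithms, for smoothness $s\le1$, where a local constant fit suffices. It is no for every $s>1$, which is precisely the range that local polynomials are meant for. There are then designs under which all linear smoothers lose a power of $n$. Using the responses to select one among polynomially many smoothers does not repair the loss.

Linear estimators are known to be suboptimal on classes with spatially inhomogeneous smoothness or built-in sparsity (Donoho and Johnstone 1998, Hayakawa and Suzuki 2020). They are nearly optimal on several classes defined by quadratic constraints (Donoho, Liu and MacGibbon 1990, Juditsky and Nemirovski 2018). We know of no earlier example of their polynomial suboptimality on an isotropic Hölder ball under $L^2$ loss with respect to the design. In our examples sparsity is not assumed. The geometry of the design forces it on every smooth function.

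We also show that, for $1<s\le2$, local linear ideas can be adapted with only a logarithmic loss when the design has polynomial covering numbers. This includes all fixed designs, and the designs whose fractal order holds uniformly over the support.

Section 2 defines the risks and the estimators. The results are stated in Section 3, and the unfavourable designs are described in Section 4. The proofs are collected in the Appendix.

## 2 Linear smoothing for functional data

Let $B$ be the closed ball of radius 2 in $H$; the radius is chosen for convenience. For $s>0$ put $k=\lceil s\rceil-1$. The Hölder ball $\mathcal F_s$ consists of the $k$ times Fréchet differentiable functions $m:H\to\mathbb R$ such that, for $x,y\in B$,
$$\|D^jm(x)\|\le1\quad(0\le j\le k),\qquad \|D^km(x)-D^km(y)\|\le\|x-y\|^{s-k}.$$
Derivatives are measured in the operator norm of multilinear forms.

We write $P$ for the average of the laws of $X_1,\dots,X_n$. It is their common law for an i.i.d. sample, and the empirical measure for a fixed design. We use the notation $\|f\|_{nP}^2=n\int f^2dP$. The letter $C$ denotes constants that depend only on $s$.

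### 2.1 Linear smoothers and their risk

A *linear smoother* is an estimator of the form
$$\hat m(x)=\sum_{i=1}^n w_i(x;X_1,\dots,X_n)\,Y_i,$$
with measurable weights of any sign. The definition covers kernel, nearest neighbour, local polynomial and kernel ridge estimators. Any basis, truncation, penalty or local bandwidth is allowed, provided that it is chosen without the responses. Let
$$R_n(P)=\inf_{\hat m}\ \sup_{m\in\mathcal F_s}E\int(\hat m-m)^2dP,$$
and let $R_n^L(P)$ be the same infimum restricted to linear smoothers. In both cases the estimator may depend on $P$ and $s$.

Given a finite-dimensional space $V\subset L^2(P)$ with orthonormal basis $\{v_j\}$, consider the linear smoother
$$\hat m_V(x)=\sum_j v_j(x)\,\frac1n\sum_{i=1}^n v_j(X_i)Y_i.\tag{2}$$
For a fixed design it is the least squares fit on $V$.

### 2.2 A multiscale local linear estimator

Let $1<s\le2$. Denote by $N_n(P)$ the least number of disjoint Borel subsets of $B$, each of diameter at most $1/n$, whose union $S$ satisfies $P(S)\ge1-1/n$. Put $\ell=\lceil\log_2(nN_n(P))\rceil$. For $0\le l\le\log_2n$ let $\rho_l=2^{-l}$ and $h_l=4\ell\rho_l$.

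Lemma 4 provides a finite partition $\Pi_l$ of $S$ into cells of diameter at most $h_l$. Its cells carry at most $\ell$ colours, and two cells of the same colour are at distance greater than $\rho_l$. Set $\Pi_{-1}=\{S\}$. Let $\mathcal Q_l$ consist of the cells of positive probability in the common refinement of $\Pi_l$ and $\Pi_{l-1}$.

For $Q\in\mathcal Q_l$, let $\bar x_Q$ be the mean of $P(\cdot\mid Q)$. Let $\phi_1,\phi_2,\dots$ be the eigenfunctions of its covariance operator, with eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$, and put $\lambda_0=h_l^2\ge\lambda_1$. The cut-off $J_Q$ is a minimizer in
$$\kappa_Q=\min_{J\ge0}\big\{J+nP(Q)\,h_l^{2s-2}\lambda_J\big\}.\tag{3}$$
On $Q$ we retain the first $J_Q$ of the functions
$$1_Q,\quad\langle\phi_1,x-\bar x_Q\rangle1_Q,\quad\langle\phi_2,x-\bar x_Q\rangle1_Q,\ \dots$$
The estimator $\hat m_{ML}$ is (2), with $V$ spanned by the functions retained in all cells of all levels. Its risk will be described by
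$$\Psi_n=\max_l\sum_{Q\in\mathcal Q_l}\kappa_Q .$$

Multiscale fits on local principal components were studied by Liao, Maggioni and Vigogna (2022) for data on a manifold. Here there is no manifold, and the cut-off varies with the cell and the scale.

## 3 Minimax behaviour

The following hypotheses are in force throughout, with $n\ge2$.

**(A1)** The variables $X_1,\dots,X_n$ are independent and take values in $B$.

**(A2)** The errors are i.i.d. $N(0,1)$ and independent of the $X_i$.

The first result places no further condition on the design.

**Theorem 1:** *Let $0<s\le1$. For every $P$ there is a space $V$, spanned by indicators of disjoint sets, such that*
$$\sup_{m\in\mathcal F_s}E\int(\hat m_V-m)^2dP\le C(\log n)^8R_n(P).$$

For $s>1$ we need the exponents
$$p=\begin{cases}1,&s\le2,\\2,&s>2,\end{cases}\qquad \alpha=\min(s-p,1),\qquad\beta=\frac{\alpha}{8-2\alpha},\qquad\gamma=2+\frac{p(1+\beta)}\alpha .$$
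For $b>0$ define
$$R^{b}_n(P)=\inf\ \sup_{m\in\mathcal F_s}E\min_j\int(\hat m_j-m)^2dP,$$
where the infimum is over all families $\{\hat m_j\}$ of at most $n^b$ linear smoothers. Clearly $R_n^b\le R_n^L$. Moreover, $R_n^b$ bounds from below the maximal risk of any rule that selects one member of such a family. One example is cross-validation of the cut-off and the bandwidth over a grid of polynomial size. Our main result is the following.

**Theorem 2:** *Let $s>1$ and let the $X_i$ be i.i.d.*

*(i) For each $n$ there is a finitely supported law $P_n$ on $B$ such that*
$$R_n(P_n)\le C\,n^{-1+(1-\beta)/\gamma}\log n,$$
*whereas, for all $b,\varepsilon>0$ and $n\ge n_0(s,b,\varepsilon)$,*
$$R^b_n(P_n)\ge n^{-1+1/\gamma-\varepsilon}.$$

*(ii) There is a single countably supported law $P$ on $B$ such that, for all $b>0$ and $c<\beta/\gamma$, the inequality $R_n^b(P)\ge n^cR_n(P)$ holds for infinitely many $n$.*

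For $s=2$, the smoothness associated with local linear regression, the bounds in (i) are $n^{-14/19}\log n$ and $n^{-13/19-\varepsilon}$. For $s\ge3$ they are $n^{-21/26}\log n$ and $n^{-20/26-\varepsilon}$. Theorems 1 and 2 together give the threshold.

**Corollary:** *For i.i.d. designs, $\sup_PR_n^L(P)/R_n(P)$ is bounded by a power of $\log n$ if and only if $s\le1$. For $s>1$ it eventually exceeds a positive power of $n$.*

The last result shows what can be saved.

**Theorem 3:** *Let $1<s\le2$ and let $\ell$ be as in Section 2.2. For every $P$,*
$$\frac{\Psi_n}{C\,n\,\ell^{2s+2}}\le R_n(P)\le\sup_{m\in\mathcal F_s}E\int(\hat m_{ML}-m)^2dP\le\frac{C\,\ell^2\,\Psi_n}n .$$
*In particular, $R_n^L(P)\le C\ell^{2s+4}R_n(P)$.*

For a fixed design $N_n(P)\le n$, so $\ell=O(\log n)$. The same holds if $P\{\|X-x\|<r\}\ge c_0r^\tau$ for all $r\le1$ and all $x$ in the support, because a packing argument then gives $N_n(P)\le(4n)^\tau/c_0$.

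For fixed designs and $s=2$, the mere existence of a nearly minimax linear estimator can also be deduced from Juditsky and Nemirovski (2018) and the theorem of Wells (1973). Theorem 3 adds a local construction, the formula (3) and random designs.

The scope of these results is as follows. The smoothers in Theorems 1 and 3 use $P$, which is observed only when the design is fixed. The designs of Theorem 2 have very large dimension. That theorem makes no claim about Gaussian predictors, or about curves with uniformly bounded derivatives. We do not claim that its exponents are the best possible, and we do not treat polynomial covering numbers with $s>2$.

## 4 The unfavourable designs

Each design is a mixture of $M$ populations. By concentration of measure, a smooth function is almost constant on each of them. A single population can be given its own level, but the vector of all the levels must have small $\ell_1$ norm.

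**Proposition:** *Let $s>1$. There are constants $C,c_1>0$, depending only on $s$, with the following property. Let $M\ge1$, $\delta\in(0,1]$ and $\omega>0$. Then there are a finite-dimensional space $H_0\subset H$ and laws $P_1,\dots,P_M$, with disjoint finite supports in $(B\cap H_0)\setminus\{0\}$, such that:*

*(a) for every $m\in\mathcal F_s$ there are $\mu\in[-2,2]$ and $c\in\mathbb R^M$ with*
$$\|c\|_1\le CM^{1/2-\beta},\qquad\|m-\mu-\delta^pc_j\|_{L^2(P_j)}\le C\delta^{p+\alpha}\quad(1\le j\le M);$$

*(b) there are $t\ge c_1\delta^p$ and $f_1,\dots,f_M\in\mathcal F_s$, vanishing on $H_0^\perp$, with*
$$\|f_i-t\,1_{\{i=j\}}\|_{L^2(P_j)}\le\omega\quad(1\le i,j\le M).$$

Euclidean geometry alone would suggest $\|c\|_1\le CM^{1/2}$. The gain $M^{-\beta}$ is what a nonlinear estimator can exploit.

We use two models. In both, $X=(w,\delta z)$, where $\|w\|=1$, $\|z\|\le\sqrt2$, and the law of $w$ is the same in all populations. Let $q$ be the least even integer with $q\ge M^{2/(4-\alpha)}$ and put $\theta=1/q$, so that $M\theta^2\le1$. The integer $L$ will be taken very large.

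### 4.1 Model 1, for $1<s\le2$

Consider the graph on $\{1,\dots,q\}^M$ in which $\sigma$ and $\sigma'$ are adjacent if $\|\sigma-\sigma'\|_\infty=1$. Fix a vertex $o$. Let $\mathcal W$ be the collection of edge sets $T$ whose set of vertices of odd degree equals $\{o\}\triangle\{\sigma\}$ for some vertex $\sigma=\sigma(T)$.

Adding or removing the edge $\sigma\sigma'$ is a bijection between the fibres over $\sigma$ and over $\sigma'$. Hence $\sigma(T)$ is uniform when $T$ is uniform on $\mathcal W$. Also, $T\triangle T'$ contains a path from $\sigma(T)$ to $\sigma(T')$, so
$$|T\triangle T'|\ge\|\sigma(T)-\sigma(T')\|_\infty .$$

Take unit vectors $v_0,v_1\in\mathbb R^2$ with inner product $e^{-\theta}$. Define the unit vector $\varphi(T)=\bigotimes_e v_{1\{e\in T\}}$, where $e$ runs over all edges. Since $2(1-e^{-u})\ge u$ on $[0,1]$,
$$\theta\|\sigma(T)-\sigma(T')\|_\infty\le\|\varphi(T)-\varphi(T')\|^2=2\big(1-e^{-\theta|T\triangle T'|}\big)\le2\theta|T\triangle T'|.\tag{4}$$

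Put $u_j(T)=1$ if $\sigma_j(T)>q/2$ and $u_j(T)=-1$ otherwise. With $T_1,\dots,T_L$ independent and uniform on $\mathcal W$, population $j$ is given by
$$w=L^{-1/2}\big(\varphi(T_l)\big)_{l\le L},\qquad z=L^{-1/2}\big(u_j(T_l)\big)_{l\le L}.$$

The set $\mathcal W$ is the mod 2 homology cover of the graph. Such covers were used for Hilbert embeddings by Arzhantseva, Guentner and Špakula (2012).

### 4.2 Model 2, for $s>2$

Let $\Gamma_1,\dots,\Gamma_L$ be real symmetric traceless matrices with $\Gamma_l^2=I$ and $\Gamma_l\Gamma_{l'}=-\Gamma_{l'}\Gamma_l$ for $l\ne l'$. One may take
$$\Gamma_l=\begin{pmatrix}1&0\\0&-1\end{pmatrix}^{\otimes(l-1)}\otimes\begin{pmatrix}0&1\\1&0\end{pmatrix}\otimes I_2^{\otimes(L-l)}.$$
Then $\Gamma(w)=\sum_lw_l\Gamma_l$ satisfies $\Gamma(w)^2=\|w\|^2I$.

On the $M$-fold tensor power, of dimension $d=2^{LM}$, let $\Gamma^j(w)$ act as $\Gamma(w)$ on the $j$-th factor and as the identity on the others. These $M$ matrices commute. Population $j$ is given by
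$$w\text{ uniform on }\{\pm L^{-1/2}\}^L,\qquad z=2^{-1/2}\big(I+\Gamma^j(w)\big)\zeta,$$
where $\zeta$ is uniform on $\{\pm d^{-1/2}\}^d$ and independent of $w$.

This model was suggested by the recent proofs that certain projective tensor products have no finite cotype [23, 24], in which the vertices of a cube are written as averages of elementary tensors. We use no result from those papers.

## Appendix

We begin with an extension theorem and four lemmas. The former is the case of zero gradients of a theorem of Wells (1973); see also Azagra, Le Gruyer and Mudarra (2018).

**Wells' theorem:** *Let $E$ be a subset of a Hilbert space and let $f:E\to\mathbb R$ satisfy $|f(x)-f(y)|\le A\|x-y\|^2$. Then $f$ extends to a differentiable function on the whole space whose gradient vanishes on $E$ and is $4A$-Lipschitz.*

The first lemma collects standard risk bounds (see Tsybakov 2009 for Assouad's method). Distances are taken in $\|\cdot\|_{nP}$.

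**Lemma 1:**

*(i) For $m\in\mathcal F_s$, $\ E\|\hat m_V-m\|_{nP}^2\le2\dim V+\operatorname{dist}^2(m,V)$.*

*(ii) If $\mathcal G$ is a finite set of measurable functions bounded by 1, then*
$$nR_n(P)\le16\log|\mathcal G|+4\sup_{m\in\mathcal F_s}\operatorname{dist}^2(m,\mathcal G).$$

*(iii) If $g_1,\dots,g_K$ are orthogonal in $L^2(P)$ and $\sum_ja_jg_j\in\mathcal F_s$ for all $a\in\{0,1\}^K$, then*
$$nR_n(P)\ge\tfrac1{16}\sum_j\min(1,\|g_j\|_{nP}^2).$$
*In particular, $nR_n(P)\ge1/16$.*

**Proof of Lemma 1:**

(i) Each coefficient in (2) is unbiased for $\int v_jm\,dP$. Its variance is at most $2/n$, because $E(Y_i^2\mid X_i)\le2$.

(ii) Put $Z_i(g)=(Y_i-g(X_i))^2-\epsilon_i^2$ and $\Delta=g-m$. Since $|\Delta|\le2$,
$$E(e^{-Z_i(g)/4}\mid X_i)=e^{-\Delta(X_i)^2/8}\le1-\Delta(X_i)^2/16 .$$
Therefore $E\exp\{\|g-m\|_{nP}^2/16-\sum_iZ_i(g)/4\}\le1$. Let $\hat g$ be the least squares estimator over $\mathcal G$. Summing over $g$ and applying Jensen's inequality gives
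$$\tfrac1{16}E\|\hat g-m\|^2_{nP}\le\log|\mathcal G|+\tfrac14E\min_g\sum_iZ_i(g)\le\log|\mathcal G|+\tfrac14\operatorname{dist}^2(m,\mathcal G).$$

(iii) By convexity we may shrink the $g_j$ until their norms are at most 1. Changing one $a_j$ then changes the law of the data by at most $1/2$ in Kullback–Leibler divergence, hence by at most $1/2$ in total variation. Under the uniform prior on $a$, every estimator of $a_j$ thus has mean squared error at least $1/16$. Orthogonality gives the bound. The last claim follows by taking $g_1=1$. □

**Lemma 2:** *Let $\xi$ have independent, finitely valued coordinates. If $|g(\xi)-g(\xi')|^2\le\sum_i\lambda_i1\{\xi_i\ne\xi_i'\}$ for all $\xi,\xi'$, then $\operatorname{Var}g(\xi)\le3(\sum_i\lambda_i^2)^{1/2}$.*

**Proof of Lemma 2:** Let $\mu$ be a median of $g$, and let $D$ be the weighted Hamming distance to $\{g\le\mu\}$. The Efron–Stein inequality gives $\operatorname{Var}D\le\sum\lambda_i^2$. Since $D=0$ with probability at least $1/2$, we have $(ED)^2\le2\operatorname{Var}D$. Finally, $E(g-\mu)_+^2\le ED$, and the negative part is treated in the same way. □

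**Lemma 3:** *Fix $b>0$ and $\varepsilon\in(0,1)$, and let $M\ge M_0(b,\varepsilon)$. Suppose that $g_1,\dots,g_M$ are orthogonal in $L^2(P)$, with $\|g_j\|_{nP}^2=v\ge M^{1-\varepsilon/2}$. Suppose also that there are $f_j\in\mathcal F_s$ with $\|f_j-g_j\|_{nP}\le1$. Then every family of at most $M^b$ linear smoothers satisfies*
$$\sup_{m\in\mathcal F_s}E\min_j\|\hat m_j-m\|_{nP}^2\ge M^{1-\varepsilon}/400 .$$

**Proof of Lemma 3:** In this proof functions are measured in $\|\cdot\|_{nP}$. Put $r=\lceil M^{1-\varepsilon}\rceil$ and fix an integer $K>16(b+1)/\varepsilon$. Draw a uniform $K$-subset $\mathcal I$ of $\{1,\dots,M\}$, independently of the design and the errors. Set
$$m=K^{-1}\sum_{j\in\mathcal I}f_j\in\mathcal F_s,\qquad g=K^{-1}\sum_{j\in\mathcal I}g_j .$$
Then $\|g\|^2=v/K$ and $\|m-g\|\le1$. Write $\mathbf m=(m(X_i))_{i\le n}$. By Markov's inequality, the event $E_0=\{|\mathbf m|\le2\|m\|\}$ has probability at least $3/4$.

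Condition on the design. A smoother whose weights are not all in $L^2(P)$ has infinite loss almost surely. Any other smoother equals $A\mathbf Y$ for a linear map $A:\mathbb R^n\to L^2(nP)$. There are two cases.

*At least $r$ singular values of $A$ are $\ge1/8$.* Given $\mathcal I$, the error has $r$ independent Gaussian coordinates, each of variance at least $1/64$. Each such coordinate $Z$ satisfies $Ee^{-96Z^2}\le1/2$, whatever its mean. So the loss is below $r/200$ with probability at most $e^{0.48r}2^{-r}\le e^{-r/5}$.

*Fewer than $r$ singular values are $\ge1/8$.* Let $\Pi$ be the projection onto the corresponding left singular vectors, so that $\|(I-\Pi)A\|\le1/8$. Call $j$ bad if $\|\Pi g_j\|^2\ge v/(16K)$. Since $\sum_j\|\Pi g_j\|^2\le rv$, at most $16Kr$ indices are bad. For large $M$, the probability that $\mathcal I$ contains more than $K/16$ of them is at most
$$2^K(16Kr/M)^{K/16}\le M^{-b-1}.$$
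Outside this event, separating the bad indices from the others gives
$$\|\Pi g\|\le K^{-1}\Big(\sqrt{Kv/16}+K\sqrt{v/(16K)}\Big)=\|g\|/2 .$$
On $E_0$, the vector $y=(I-\Pi)(m-A\mathbf m)$ then satisfies, for large $M$,
$$\|y\|\ge\tfrac{\sqrt3}2\|g\|-1-\tfrac14(\|g\|+1)\ge\|g\|/2 .$$
The component of $m-A\mathbf Y$ along $y$ is $\|y\|$ plus a centred Gaussian variable of variance at most $1/64$. So the loss is at least $v/(16K)\ge r$, except with probability $e^{-2v/K}$.

By a union bound, for large $M$ all the smoothers have loss at least $r/200$ with probability at least $1/2$. □

The next lemma is the ball-growing decomposition of Linial and Saks (1993).

**Lemma 4:** *The partitions $\Pi_l$ described in Section 2.2 exist.*

**Proof of Lemma 4:** Form a graph on the $N=N_n(P)$ sets that make up $S$, joining two of them if their distance is at most $\rho_l$. Starting from any vertex, grow balls $B_t$ in the graph of available vertices until $|B_{t+1}|\le2|B_t|$. This happens for some $t\le\log_2N\le\ell-1$. Make $B_t$ a cell, set $B_{t+1}\setminus B_t$ aside, and repeat with the vertices outside $B_{t+1}$.

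The cells obtained are pairwise nonadjacent and contain at least half of the vertices. Give them one colour, and start again on the vertices set aside. At most $\ell$ colours are needed. As $\rho_l\ge1/n$, each cell has diameter at most $(4t+1)\rho_l\le h_l$. □

We now prove the results of Sections 3 and 4.

**Proof of Theorem 1:** With the metric $\mathsf d(x,y)=\|x-y\|^s$, the functions of $\mathcal F_s$ are 1-Lipschitz on $B$. Write $A^\rho=\{x:\mathsf d(x,A)<\rho\}$, and in this proof let $\ell=\lceil\log_2n\rceil$. We use recursive cuts in the style of Leighton and Rao (1999).

A *$\rho$-cut* of a Borel set $Q$ is a Borel set $A\subset Q$ such that
$$\frac1{n\rho^2}\le P(A)\le\frac{P(Q)}2,\qquad P(A^\rho\cap Q)\le\Big(1+\frac1{2\ell}\Big)P(A).$$
Performing the cut replaces $Q$ by the two cells $A$ and $Q\setminus A^\rho$, and discards the rest. Start from a Borel set $S\subset B$ of positive probability. For $\rho=1,1/2,\dots,2^{-\ell}$ in turn, perform $\rho$-cuts until no cell admits one.

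*Discarded mass.* Two of the sets $A$ are either nested or disjoint. If they are nested, the smaller has at most half the mass of the larger. All have mass at least $1/n$, so each point lies in at most $\ell$ of them, and $\sum_AP(A)\le\ell P(S)$. Hence the process stops, and the discarded mass is at most $P(S)/2$. Let $\nu$ be the number of final cells and $S'$ their union.

*Number of cells.* Group the sets $A$ according to the value of $\rho$ and the interval $(2^{-i-1},2^{-i}]$ that contains $P(A)$. There are at most $\ell(\ell+1)$ groups. Two sets in the same group are not nested. They therefore lie on opposite sides of a cut of scale at least $\rho$, and their distance is at least $\rho$.

Within a group, the functions $g_A=(\rho/2-\mathsf d(\cdot,A))_+$ are positive on disjoint sets. Any sum of them equals their maximum, and so belongs to $\mathcal F_s$. Also $\|g_A\|^2_{nP}\ge1/4$. By Lemma 1(iii), a group has at most $64nR_n(P)$ members. Hence
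$$\nu\le C\ell^2nR_n(P).\tag{5}$$

*Approximation.* Let $m\in\mathcal F_s$ and $D=4\ell^2$. Let $Q$ be a cell at the end of phase $\rho$, and let $\mu_Q$ be a median of $m$ on $Q$. Put $A_i=Q\cap\{m>\mu_Q+i\rho\}$, so that $A_i^\rho\cap Q\subset A_{i-1}$.

Suppose that $P(A_D)\ge1/(n\rho^2)$. As none of $A_1,\dots,A_D$ is a $\rho$-cut, we would get
$$P(A_0)\ge(1+1/(2\ell))^D/n\ge e^\ell/n>1,$$
which is impossible. The same argument applies to $-m$, so
$$P\big(Q\cap\{|m-\mu_Q|>D\rho\}\big)\le2/(n\rho^2).$$

For a final cell $Q'\subset Q$ we have
$$P\big(Q'\cap\{|m-\mu_{Q'}|>2D\rho\}\big)\le2P\big(Q'\cap\{|m-\mu_Q|>D\rho\}\big).$$
This is an inclusion if $|\mu_Q-\mu_{Q'}|\le D\rho$. Otherwise the event on the right contains at least half of $Q'$.

Thus the function $\xi$ equal to $|m-\mu_{Q'}|$ on each final cell $Q'$ satisfies $nP(S'\cap\{\xi>2D\rho\})\le4\nu/\rho^2$ for each of our values of $\rho$. Since $\xi\le2$, summing over these values gives
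$$n\int_{S'}\xi^2dP\le CD^2\ell\nu\le C\ell^5\nu.\tag{6}$$

Apply the construction to $B$, then to the discarded set, and so on. After at most $\ell$ rounds the remaining mass is at most $1/n$. Let $V$ be spanned by the indicators of all the final cells. By (5) and (6),
$$\dim V\le C\ell^3nR_n(P),\qquad\operatorname{dist}^2(m,V)\le C\ell^8nR_n(P)+1 .$$
Lemma 1(i), together with $nR_n(P)\ge1/16$, completes the proof. □

**Proof of the proposition:** We start with three observations that apply to both models.

First, we may make the supports disjoint by appending to $X$, in population $j$, an arbitrarily small multiple of the $j$-th basis vector of $\mathbb R^M$. The point remains in $B$. Since every $m\in\mathcal F_s$ is 1-Lipschitz on $B$, the change in $m(X)$ is uniformly negligible, and we ignore it below.

Second, Lemma 2 shows that $\operatorname{Var}_{P_j}m\le CL^{-1/2}$ for all $m\in\mathcal F_s$. In Model 1 we apply it to $(T_l)$, with weights $C/L$. In Model 2 we apply it to the coordinates of $w$ and $\zeta$, with weights $C/L$ and $C/d$. As $L$ is free, it suffices to prove (a) and (b) for the means $\int m\,dP_j$ and $\int f_i\,dP_j$.

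Third, the bound on $\|c\|_1$ will follow from
$$\theta\|c\|_1\le C\theta^{\alpha/2}+M\theta^2,\tag{7}$$
because $\theta^{\alpha/2-1}$ and $M\theta$ are both of order $M^{(2-\alpha)/(4-\alpha)}=M^{1/2-\beta}$. We will use the expansion
$$\prod_{j=1}^M(1+\theta a_jU_j)=1+\theta\sum_ja_jU_j+\mathcal R,\qquad\|\mathcal R\|_2^2=(1+\theta^2)^M-1-M\theta^2\le(M\theta^2)^2.\tag{8}$$
It holds for any signs $a_j$ whenever the products $\prod_{j\in\mathcal S}U_j$, $\mathcal S\subset\{1,\dots,M\}$, are orthonormal.

*Model 1, part (a).* Write $\mathbf T=(T_1,\dots,T_L)$. Let $b(\mathbf T)\in\mathbb R^L$ be the gradient of $m$ in its second argument at $(w,0)$. Then $\|b\|\le1$, and $b$ is $\alpha$-Hölder in $w$ with constant 1. Taylor's formula gives
$$\int m\,dP_j=Em(w,0)+\delta c_j+O(\delta^{1+\alpha}),\qquad c_j=L^{-1/2}\sum_lE\big[b_l(\mathbf T)u_j(T_l)\big].$$

Choose signs with $a_jc_j=|c_j|$, and put $\pi(T)=\prod_j(1+\theta a_ju_j(T))$. This is a density with respect to the uniform law on $\mathcal W$, and $E\pi^2\le e$.

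Under $\pi$ the coordinates of $\sigma$ are independent. The distribution function of each differs from the uniform one by at most $1/(2q)$. The quantile coupling therefore produces a uniform $\sigma$ and a tilted $\sigma'$ with $\|\sigma-\sigma'\|_\infty\le1$. Take $T$ uniform in the fibre over $\sigma$. Obtain $T'$ by adding or removing the edge $\sigma\sigma'$, with $T'=T$ if $\sigma'=\sigma$. Then $T$ is uniform, $T'$ has density $\pi$, and $\|\varphi(T)-\varphi(T')\|^2\le2\theta$ by (4).

Let $(T_l,T_l')$ be independent copies of this pair, and toss an independent fair coin for each $l$. On heads put $T_l^*=T_l'$ and $\xi_l=1$. On tails put $T_l^*=T_l$ and $\xi_l=-\pi(T_l)$. Then
$$\|b(\mathbf T^*)-b(\mathbf T)\|\le(2\theta)^{\alpha/2},\qquad E\|\xi\|^2\le2L .$$
Condition on the coordinates of $\mathbf T^*$ other than $l$. Since $T'_l$ has density $\pi$, the contributions of heads and tails cancel, and $E[b_l(\mathbf T^*)\xi_l]=0$. On the other hand,
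$$E[b_l(\mathbf T)\xi_l]=\tfrac12E\big[b_l(\mathbf T)(1-\pi(T_l))\big].$$
Consequently
$$L^{-1/2}\sum_lE\big[b_l(\mathbf T)(\pi(T_l)-1)\big]=2L^{-1/2}E\langle b(\mathbf T^*)-b(\mathbf T),\xi\rangle\le3(2\theta)^{\alpha/2}.$$
The $u_j$ are independent symmetric signs. By (8) and the Cauchy–Schwarz inequality, the left side is at least $\theta\|c\|_1-M\theta^2$. This proves (7).

*Model 1, part (b).* Assign the value $\theta\sigma_i(T)$ to each point $\varphi(T)$, and the value 0 to every point of norm at least 2. By (4), Wells' theorem applies with $A=1$. Its extension $F_i$ vanishes outside a ball of radius 2, so $F_i$ and $\nabla F_i$ are bounded by absolute constants. For a generic point $x=(w_l,y_l)_{l\le L}$ define
$$f_i(x)=\frac{c_2}L\sum_{l=1}^LF_i(\sqrt L\,w_l)\sin(\sqrt L\,y_l).$$
The function $(w,y)\mapsto F_i(w)\sin y$ is bounded and has a bounded Lipschitz gradient. The normalization transfers these bounds to $f_i/c_2$ independently of $L$. So $f_i\in\mathcal F_s$ for a small absolute constant $c_2$. Moreover,
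$$\int f_i\,dP_j=c_2\sin\delta\;E[\theta\sigma_i(T)u_j(T)]=\tfrac14c_2\sin\delta\;1_{\{i=j\}}.$$

*Model 2, part (a).* Write $\overline{\operatorname{tr}}=d^{-1}\operatorname{tr}$ and $\|A\|_2^2=\overline{\operatorname{tr}}A^2$. Let $A(w)$ be the Hessian of $m$ in its second argument at $(w,0)$. In operator norm, $\|A(w)\|\le1$ and $\|A(w)-A(w')\|\le\|w-w'\|^\alpha$.

In population $j$ we have $E(z\mid w)=0$ and $E(zz^\top\mid w)=(I+\Gamma^j(w))/d$. Taylor's formula gives $\int m\,dP_j=\mu+\delta^2c_j+O(\delta^{2+\alpha})$, where
$$\mu=Em(w,0)+\tfrac12\delta^2E\,\overline{\operatorname{tr}}A(w),\qquad c_j=\tfrac12E\,\overline{\operatorname{tr}}\big(A(w)\Gamma^j(w)\big).$$

Choose signs with $a_jc_j=|c_j|$. For $t\in[0,1]$ and a unit vector $v$, put
$$G_t(v)=\prod_j\big(I+ta_j\Gamma^j(v)\big).$$
This matrix is positive semidefinite, and $\overline{\operatorname{tr}}\,G_t(v)=1$.

Let $v$ be an independent copy of $w$. Obtain $w'$ by replacing each coordinate of $w$ by that of $v$, independently with probability $\theta$. Then $w'$ is uniform and $E\|w'-w\|^2=2\theta$. Hence
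$$\big|E\,\overline{\operatorname{tr}}\big((A(w')-A(w))G_1(v)\big)\big|\le(2\theta)^{\alpha/2}.\tag{9}$$

We claim that
$$\|E(G_1(v)\mid w')-G_\theta(w')\|_2\le C_ML^{-1/2},\qquad\|EG_1(v)-I\|_2\le C_ML^{-1/2},\tag{10}$$
where $C_M$ depends only on $M$. Fix a set $\mathcal S$ of $r$ indices. Expand $\prod_{j\in\mathcal S}\Gamma^j(v)$ in the orthonormal matrices $\Gamma_{l_1}\otimes\dots\otimes\Gamma_{l_r}$ acting on the factors in $\mathcal S$. The coefficients are $v_{l_1}\cdots v_{l_r}$.

Given $w'$, the $v_l$ are independent with means $\theta w'_l$. So for distinct indices the conditional mean of a coefficient is $\theta^rw'_{l_1}\cdots w'_{l_r}$. At most $r^2L^{r-1}$ tuples have a repeated index, and for each of them the discrepancy is at most $2L^{-r/2}$. The total discrepancy thus has norm at most $2rL^{-1/2}$. Summing over $\mathcal S$ gives the first bound in (10). The second is the case $\theta=0$.

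Since $v$ is independent of $w$, (9) and (10) yield
$$E\,\overline{\operatorname{tr}}\big(A(w)(G_\theta(w)-I)\big)\le(2\theta)^{\alpha/2}+2C_ML^{-1/2}.$$
The products of the $\Gamma^j(w)$ are orthonormal. By (8), the left side is at least $2\theta\|c\|_1-M\theta^2$. For large $L$ this proves (7), uniformly in $m$.

*Model 2, part (b).* Take $f_i(w,y)=c_2\langle y,\Gamma^i(w)y\rangle$. The operator norm of $\Gamma^i(w)$ is $\|w\|$, so this cubic form belongs to $\mathcal F_s$ for a small constant $c_2$. Also,
$$\int f_i\,dP_j=c_2\delta^2E\,\overline{\operatorname{tr}}\big(\Gamma^i(w)(I+\Gamma^j(w))\big)=c_2\delta^21_{\{i=j\}}.$$

In both models we extend $f_i$ to $H$ by orthogonal projection onto the space of the model. Since $f_i(0)=0$, it vanishes on $H_0^\perp$. □

**Proof of Theorem 2:**

(i) Apply the proposition with
$$M=\lfloor n^{1/\gamma}\rfloor,\qquad n\delta^{2p}=M^2,\qquad\omega=n^{-1/2},$$
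and let $P_n$ be the average of $P_1,\dots,P_M$. The definition of $\gamma$ gives $\delta^{2\alpha}\le M^{-1-\beta}$.

For the lower bound, let $g_j$ be $t$ times the indicator of the support of $P_j$. These functions are orthogonal. They satisfy $\|g_j\|_{nP_n}^2=nt^2/M\ge c_1^2M$ and $\|f_j-g_j\|_{nP_n}\le1$. For large $n$ we have $n^b\le M^{2b\gamma}$, so Lemma 3 gives $nR_n^b(P_n)\ge M^{1-\varepsilon}/400$. This implies the stated bound.

For the upper bound we use Maurey's sampling argument. Put $\Lambda=CM^{1/2-\beta}$ and $K=\lceil M^{1-\beta}\rceil$. A vector $c$ with $\|c\|_1\le\Lambda$ is the mean of a random vector with values in $\{0,\pm\Lambda e_1,\dots,\pm\Lambda e_M\}$, where the $e_j$ are the coordinate vectors. Averaging $K$ independent copies shows that $\|c-c'\|_2^2\le\Lambda^2/K$ for some $c'$ in a fixed set of at most $(2M+1)^K$ vectors.

Let $\mathcal G$ consist of the functions equal to $\mu'+\delta^pc_j'$ on the support of $P_j$, clipped to $[-1,1]$. Here $c'$ runs over the set just described, and $\mu'$ over a grid of mesh $n^{-1/2}$ in $[-2,2]$. Then $\log|\mathcal G|\le CM^{1-\beta}\log n$. By part (a) of the proposition,
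$$\operatorname{dist}^2(m,\mathcal G)\le C\Big(1+\frac{n\delta^{2p}}M\,\frac{\Lambda^2}K+n\delta^{2p+2\alpha}\Big)\le CM^{1-\beta}.$$
Lemma 1(ii) gives $nR_n(P_n)\le CM^{1-\beta}\log n$.

(ii) Starting from $n_0=1$, define inductively $\pi_j=2^{-j}/n_{j-1}$ and $n_j=n_j'/\pi_j$, where $n'_j$ is a large integer. Place the laws $P_{n_j'}$ in mutually orthogonal subspaces. Let $P$ be $\sum_j\pi_jP_{n_j'}$, with the remaining mass at 0.

Write $M_j=\lfloor(n_j')^{1/\gamma}\rfloor$. Choose $n_j'$ so large that $n_j\le(n_j')^{1+1/j}$ and that the earlier components have at most $M_j^{1-\beta}$ atoms in total.

On the $j$-th component, the measure $n_jP$ equals $n_j'P_{n_j'}$. The corresponding functions $f_i$ vanish on the other components and at 0. So Lemma 3 gives $n_jR^b_{n_j}(P)\ge M_j^{1-\varepsilon}/400$ for large $j$.

For the upper bound, extend the class $\mathcal G$ of the $j$-th component as follows. At 0 and at the earlier atoms, allow all values in a grid of mesh $n_j^{-1/2}$ in $[-1,1]$. On the later components, whose total mass is at most $1/n_j$, use the value 0. Lemma 1(ii) gives $n_jR_{n_j}(P)\le CM_j^{1-\beta}\log n_j$. Since $M_j=n_j^{1/\gamma+o(1)}$ and $\varepsilon$ is arbitrary, the claim follows. □

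**Proof of Theorem 3:** For $Q\in\mathcal Q_l$ and $h=h_l$, consider the affine functions
$$h^sa+h^{s-1}\langle b,x-\bar x_Q\rangle,\qquad a^2+\|b\|^2\le1.\tag{11}$$
Their restrictions to $Q$ form an ellipsoid in $L^2(nP)$. Its squared semiaxes are $e_J=nP(Q)h^{2s-2}\lambda_J$, $J\ge0$, and its axes are the functions listed in Section 2.2. Thus $\kappa_Q=\min_J(J+e_J)$. At level 0 we have $\kappa_Q\ge\min(1,nP(Q))$, so $\Psi_n\ge1$.

*Upper bound.* On each cell of $\Pi_l$, let $m_l$ be the first order Taylor polynomial of $m$ at a point of that cell. Put $m_{-1}=0$. On the cell,
$$|m-m_l|\le h_l^s,\qquad\|\nabla m-\nabla m_l\|\le h_l^{s-1}.$$
So on each $Q\in\mathcal Q_l$ the increment $m_l-m_{l-1}$ is $C$ times a function of the form (11). Its squared distance to the span of the functions retained on $Q$ is at most $Ce_{J_Q}$. Summing over the cells, $(m_l-m_{l-1})1_S$ lies within squared distance $C\Psi_n$ of $V$.

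At the last level, $(m-m_l)^2\le C\min(1,h_l)\le C\ell/n$ on $S$. The complement of $S$ has mass at most $1/n$. There are at most $\ell+1$ levels, so
$$\operatorname{dist}^2(m,V)\le C\ell^2\Psi_n,\qquad\dim V\le C\ell\Psi_n .$$
Lemma 1(i) gives the upper bound.

*Lower bound.* Fix $l$ and write $\rho=\rho_l$. The cells of $\mathcal Q_l$ fall into at most $\ell^2$ classes according to their pair of colours. Cells in the same class are at distance greater than $\rho$. Fix one class.

For each of its cells $Q$, Wells' theorem gives a function $\psi_Q$ that equals 1 on $Q$ and vanishes at distance $\rho/3$ or more from $Q$. It satisfies
$$|\psi_Q|\le C,\qquad\|\nabla\psi_Q\|\le C/\rho,\qquad\operatorname{Lip}(\nabla\psi_Q)\le C/\rho^2 .$$
The supports of these functions are disjoint. If each $p_Q$ has the form (11), then $f=\sum_Q\psi_Qp_Q$ satisfies
$$|f|\le Ch^s,\qquad\|\nabla f\|\le Ch^s/\rho,\qquad\operatorname{Lip}(\nabla f)\le Ch^s/\rho^2 .$$
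By interpolation, the $(s-1)$-Hölder constant of $\nabla f$ is at most $C(h/\rho)^s$. As $h/\rho=4\ell$ and $\rho\le1$, we get $c_3\ell^{-s}f\in\mathcal F_s$ for some constant $c_3\in(0,1]$.

Let $K=K_Q$ be the least $J\ge1$ with $e_J\le J$. If $K\ge2$, then $\kappa_Q\le2K$ and $e_{K-1}\ge K/2$. If $K=1$, then $\kappa_Q\le\min(e_0,2)$. In both cases
$$\kappa_Q\le4\min(K,e_{K-1}).$$

On the span of the first $K$ axes, the quadratic form $\|\psi_Qp\|_{nP}^2$ is at least $e_{K-1}(a^2+\|b\|^2)$. Diagonalizing it gives $p_{Q,1},\dots,p_{Q,K}$, with orthonormal parameters $(a,b)$, such that the functions $\psi_Qp_{Q,j}$ are orthogonal and have squared norms at least $e_{K-1}$.

The functions $c_3\ell^{-s}K_Q^{-1/2}\psi_Qp_{Q,j}$, taken over all $j$ and all cells of the class, therefore satisfy the hypotheses of Lemma 1(iii). It follows that
$$nR_n(P)\ge\frac{c_3^2}{16\,\ell^{2s}}\sum_Q\min(K_Q,e_{K_Q-1})\ge\frac{c_3^2}{64\,\ell^{2s}}\sum_Q\kappa_Q .$$
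Summing over the classes and maximizing over $l$ gives $\Psi_n\le C\ell^{2s+2}nR_n(P)$. □
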